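# Hypothesis testing and the egalitarian solution of a repeated game

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster and Young (2003) showed that players who test simple hypotheses about one another are near an equilibrium of the repeated game most of the time. For patient players the folk theorem leaves this prediction nearly empty. We show that their leading example, the logit response and distance test, also selects the payoffs once it is given memory. Take any finite $n$-person game whose feasible and individually rational set has full dimension. Let the players share a discount factor, use comparable tests, and exclude no hypothesis when they replace one. Choose, in this order, small response noise, high patience, fine tolerances, long memory and large samples. Then at least $1-\epsilon$ of the time play is an $\epsilon$-equilibrium whose payoffs are within $\epsilon$ of the egalitarian bargaining solution, each player's gain being measured in units of his own response noise. For almost every such game this solution is a single Pareto efficient point. There are no aspiration levels and no payoff-dependent experiments: the selection is produced by type-I errors.

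*JEL classification:* C72; C73; C78

*Keywords:* Repeated game; Hypothesis test; Equilibrium selection; Egalitarian solution

## 1. Statement of the problem

Suppose that patient players, each ignorant of the others' payoffs, learn to play an equilibrium of a repeated game. By the folk theorem (Fudenberg and Maskin, 1986), almost any feasible and individually rational outcome is consistent with their having done so. Does learning lead them to an efficient outcome, and if so, how do they divide the gains?

Three bodies of work bear on this question. The first establishes that equilibrium can be learned. Kalai and Lehrer (1993) assume priors that contain a grain of truth. Foster and Young (2003) need no such prior knowledge, because their players test hypotheses and replace those that fail. Noguchi (2015) obtains a Bayesian counterpart. These results do not say which equilibrium is reached.

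The second selects among the equilibria of a one-shot game by asking how easily each is dislodged by mistakes (Kandori et al., 1993; Young, 1993). In coordination games this can produce bargaining solutions (Young, 1998), and logit mistakes can produce the egalitarian one (Hwang et al., 2018). These players do not look ahead, so they cannot learn arrangements that rest on future punishment.

The third is closest to the present paper. Norman (2007) obtains a class of efficient, "forgiving" equilibria by requiring hypothesis testers to be sufficiently conservative in their choice of new hypotheses. Jindani (2022) obtains the Kalai–Smorodinsky and maxmin solutions in two-person repeated games by adding experiments whose frequency depends on a player's payoff. Yang and Wu (2025) and Wang and Wu (2026) develop this device for $n$-person normal-form and Markov games. In the last three papers the selection is governed by the function that links payoffs to experiments, which the modeler supplies.

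We show that a bargaining solution emerges without such a function, and without any requirement of conservatism. Our players abandon a hypothesis only when it fails a goodness-of-fit test. They may draw its successor uniformly at random. There may be any number of them, and the stage game need not have a pure equilibrium. Yet in the limit described below they behave as if they had bargained, with a threat point and bargaining weights that can be computed in advance.

## 2. Statement of the main result

Each player holds a model of how his opponents react to the last $m$ periods of play. He plays a logit response to it, with noise level $\sigma_i=\theta_i\sigma$, where the weights $\theta_i\in(0,1]$ are fixed. From time to time he collects a sample and measures the distance between observed and predicted frequencies. If the distance exceeds his tolerance, he draws a new model.

Let $F$ be the convex hull of the stage-game payoff vectors. Let $\mu_i$ be $i$'s minmax payoff when the others mix independently, and put $F^*=\{v\in F: v\ge\mu\}$. We assume throughout that $F^*$ has nonempty interior. Define

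$$d_i=\min_{v\in F^*}v_i,\qquad c^*=\max_{v\in F}\ \min_i\frac{v_i-d_i}{\theta_i}>0. \tag{1}$$

Thus $d_i$ is the worst that the folk theorem allows for $i$. The *egalitarian solution* $E$ is the set of maximizers in (1). It is compact and convex, and its points are weakly Pareto efficient. If the ray from $d$ in direction $\theta$ meets the Pareto frontier, then $E$ is the meeting point, which is Kalai's (1977) proportional solution.

For almost every game $E$ is a single point, and hence is strongly efficient. To see this, separate $F$ from $\{v: v\gg d+c^*\theta\}$ by a hyperplane with normal $\lambda\ge0$, and let $I$ be the support of $\lambda$. Every $v\in E$ has $v_i=d_i+c^*\theta_i$ for $i\in I$, and is a mixture of pure payoff vectors lying on the hyperplane. Generically the projections of those vectors on $\mathbb R^I$ are affinely independent, so the mixture is unique.

Our principal result, stated precisely as Theorem 1, is the following.

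*Suppose that the players have a common discount factor, use logit responses and comparable distance tests, and are flexible in choosing new models. Let the noise be small, the players patient, the tolerances fine, the memory long and the samples large, each given the preceding. Then at least $1-\epsilon$ of the time:*

(i) *their responses form an $\epsilon$-equilibrium of the repeated game;*

(ii) *their discounted payoffs are within $\epsilon$ of $E$.*

## 3. A simple example

Consider the prisoner's dilemma

| | $C$ | $D$ |
|---|---|---|
| $C$ | $2/3,\ 2/3$ | $0,\ 1$ |
| $D$ | $1,\ 0$ | $1/3,\ 1/3$ |

with discount factor $\rho$ and $\theta=(1,1)$. Here $d=(1/3,1/3)$ and $E=\{(2/3,2/3)\}$.

The intuition for the result is as follows. If both players expect permanent defection, a slip to $C$ costs one period's loss, and it occurs with probability about $\exp(-1/(3\sigma))$. If both expect trigger strategies, a slip to $D$ forfeits the relationship. It occurs with probability about $\exp(-(2\rho-1)/(3\sigma(1-\rho)))$, which is far smaller when $\rho$ is near one.

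Both sets of expectations can be correct. But correct hypotheses are sometimes rejected, and this happens more often when the data are noisier. If slips have frequency $z$, a test with tolerance $\tau$ and sample size $s$ makes a type-I error with probability roughly $\exp(-\text{const}\cdot\tau^2s/z)$. So cooperation, once found, outlasts defection by a factor exponential in $s$. Theorem 2 confirms that one period of memory is enough in this game.

In general the noise comes mostly from the player with the least to lose relative to his noise level. The most durable equilibria make that smallest stake as large as possible, which is the maximization in (1). A less precise player needs a larger stake and therefore gets a larger share. With $\theta=(1,1/2)$ and long memory, the example yields payoffs near $(11/15,\,8/15)$.

## 4. Models and responses

The stage game $G$ has $n\ge2$ players, finite action sets $X_i$ with at least two elements each, and payoffs $u_i:X\to[0,1]$, where $X=\prod X_i$. Actions are publicly observed. The common discount factor is $\rho\in(0,1)$, and discounted sums are multiplied by $1-\rho$. We assume $\sigma\log|X|\le1$ and write

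$$T=(1-\rho)\sigma,\qquad T_i=\theta_iT.$$

The Euclidean norm is $\|\cdot\|$ and the $\ell^1$ norm is $|\cdot|_1$.

A *state* $h\in X^m$ lists the last $m$ action profiles. The initial state is arbitrary, and $hx$ is the state that follows $h$ when $x$ is played. A *model* $b_i$ specifies a mixed action $b_{ij}(\cdot|h)$ for every opponent $j$ and every state $h$. Their product is written $b_i(x_{-i}|h)$. The set $\mathcal B_i$ of models is a product of simplexes.

The *logit response* $a_i=A_i(b_i)$ is defined by

$$\begin{aligned}
Q_i(h,x_i)&=\sum_{x_{-i}}b_i(x_{-i}|h)\,[(1-\rho)u_i(x)+\rho V_i(hx)],\\
V_i(h)&=T_i\log\sum_{x_i}\exp(Q_i(h,x_i)/T_i),\\
a_i(x_i|h)&=\exp\big((Q_i(h,x_i)-V_i(h))/T_i\big).
\end{aligned}\tag{2}$$

This is the standard dynamic logit rule (Rust, 1987). When $m=0$ it gives $a_i(x_i)\propto\exp(u_i(x_i,b_i)/\sigma_i)$, the rule in Foster and Young's Section 3.

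The first two equations define a contraction, so they have a unique bounded solution, and it is continuous in $b_i$. The same equations define the response to a forecast of unbounded memory, with $h$ ranging over finite histories. We use three properties.

**(R1)** $V_i$ is the maximum of the discounted payoff plus $\sigma_i$ times the discounted entropy of $i$'s own mixed actions, and $a_i$ attains it. Hence, against $b_i$, no strategy earns more than $V_i$, and $a_i$ earns at least $V_i-\sigma\log|X|$.

**(R2)** Since $0\le Q_i,V_i\le2$, every action profile always has probability at least $\eta=|X|^{-1}\exp(-2\sum_i1/T_i)$. This bound does not depend on $m$.

**(R3)** If two forecasts agree for the next $H$ periods on all paths, the current values of $Q_i$ differ by at most $2\rho^H$. So the current responses are uniformly close when $H$ is large.

A profile of models $b=(b_1,\dots,b_n)$ determines the true law of play, $a(x|h)=\prod_ja_j(x_j|h)$. Player $i$'s *hypothesis* is that the law is $\nu_i(x|h)=a_i(x_i|h)\,b_i(x_{-i}|h)$.

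## 5. Hypothesis tests

In any period in which he is not already testing, player $i$ starts a test with probability $1/s_i$, independently of everything else. The test lasts $s_i$ periods. Let $Z(h)$ count the visits to $h$ during these periods, and let $Z(h,x)$ count those at which $x$ is played. The *distance test* rejects if

$$D_i=\frac1{s_i}\sum_h\big\|Z(h,\cdot)-Z(h)\,\nu_i(\cdot|h)\big\|>\tau_i. \tag{3}$$

Thus the distance between observed and predicted frequencies is averaged over the states visited. When $m=0$ this is Foster and Young's distance test. We take the tests to be *comparable*: for a fixed integer $R\ge1$,

$$\tau\le\tau_i\le R\tau,\qquad s\le s_i\le Rs.$$

A player who accepts keeps his model. A player who rejects draws a new one, independently of the others given the past. He is *flexible*: the distribution of the draw may depend on the past in any way, but it is at least $f_*>0$ times the uniform distribution on $\mathcal B_i$.

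### 5.1. Error and noise

Given $b$, define $i$'s *error* and the *noise* at $h$ by

$$\delta_i(h)=\|a(\cdot|h)-\nu_i(\cdot|h)\|,\qquad e(h)=1-\max_xa(x|h).$$

Let $\bar\delta_i(b)$ and $\bar e(b)$ be their means under the stationary distribution $\pi$ of $a$.

A *kernel* $P$ assigns a distribution on $X$ to each state. For fixed $m$, the kernels with entries at least $\eta/2$ satisfy a common Doeblin condition, since any state leads to any other in $m$ steps. For each such kernel, and each $g:X^m\to[-2,2]$ with stationary mean $\bar g$, there is therefore a solution of

$$\phi(h)+\bar g=g(h)+\sum_xP(x|h)\,\phi(hx),\qquad |\phi|\le C_0, \tag{4}$$

where $C_0$ depends only on $m$ and $\eta$. It follows that $\sum_t(g(h_t)-\bar g)$ is within $2C_0$ of a martingale with bounded increments. By Azuma's inequality, sample averages converge in probability to stationary means at an exponential rate, uniformly in the kernel and the initial state. The same holds for bounded functions of $(h_t,x_t)$.

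### 5.2. Rejection probabilities

In the next two lemmas $m$ is fixed, the profile $b$ stays constant during the test, and the bounds are uniform in the initial state. The first says that noisy play is comparatively easy to reject. It is important that its exponent does not depend on $m$.

**Lemma 1.** *Uniformly over profiles with $\bar\delta_i(b)>2\tau_i$, player $i$ rejects with probability tending to one as $s_i\to\infty$. If $\tau_i\le z/(16|X|)$, then for all large $s_i$ and all profiles with $\bar e(b)>z$, he rejects with probability at least*

$$\exp(-129|X|\,\tau_i^2s_i/z).$$

**Proof.** The first statement holds because $D_i\to\bar\delta_i(b)$ in probability, uniformly. For the second we may therefore assume $\bar\delta_i(b)\le2\tau_i$.

Let $x^*(h)$ be a most likely profile at $h$, and put $g=e(1-e)$. Since $1-e\ge1/|X|$, we have $\bar g>z/|X|$. Set $\gamma=8\tau_i/\bar g\le1/2$.

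At each state consider the two distributions obtained by raising or lowering the probability of $x^*(h)$ by $\gamma g(h)$, the other probabilities being rescaled in proportion. Their entries are at least $\eta/2$. Each has $\chi^2$-divergence $\gamma^2g(h)$ from $a(\cdot|h)$, and hence relative entropy at most that much.

Let $\phi$ solve (4) for $g$ and $a$. The two distributions average to $a(\cdot|h)$, so one of them, say $a'(\cdot|h)$, gives $\phi(hx)$ at least the mean that $a$ does. Let $\tilde a(\cdot|h)$ be whichever of $a(\cdot|h)$ and $a'(\cdot|h)$ differs more from $\nu_i(\cdot|h)$ at $x^*(h)$. That difference has absolute value at least $\gamma g(h)/2$. Denote its sign by $f(h)$.

By construction,

$$\phi(h)+\bar g\le g(h)+\sum_x\tilde a(x|h)\,\phi(hx).$$

Averaging under the stationary distribution of $\tilde a$ shows that the stationary mean $\tilde g$ of $g$ under $\tilde a$ is at least $\bar g$.

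Let $\mathbb P$ be the true law of the sample. Let $\tilde{\mathbb P}$ use $\tilde a$ for the first $\lfloor s_i\bar g/\tilde g\rfloor$ periods and $a$ thereafter. We have

$$s_iD_i\ \ge\ \sum_tf(h_t)\big[1\{x_t=x^*(h_t)\}-\nu_i(x^*(h_t)|h_t)\big].$$

Under $\tilde{\mathbb P}$ the right side has variance $O(s_i)$ and mean at least

$$s_i\gamma\bar g/2-2\tau_is_i-O(1)=2\tau_is_i-O(1).$$

So rejection has $\tilde{\mathbb P}$-probability at least $1/2$ for large $s_i$.

The relative entropy $\mathrm{KL}$ of $\tilde{\mathbb P}$ from $\mathbb P$ is at most $\gamma^2s_i\bar g+O(1)\le64|X|\tau_i^2s_i/z+O(1)$. Every event $A$ satisfies $\tilde{\mathbb P}(A)\log(1/\mathbb P(A))\le\mathrm{KL}+\log2$. Taking $A$ to be rejection gives the bound. □

Call a profile $\hat b$ *$(z,\tau)$-quiet* if, for all large $s$ and every initial state, the inequalities

$$\sum_{t\le s}e(h_t)\le zs,\qquad \sum_{t\le s}\delta_i(h_t)\le\tau s/4\quad\text{for all }i \tag{5}$$

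hold with probability at least $1-\exp(-\tau^2s/z)$.

**Lemma 2.** *If $\hat b$ is $(z,\tau)$-quiet and $\tau\le z$, then $\hat b$ has a neighborhood $\mathcal U=\prod\mathcal U_i$ on which, for all large $s$, every test rejects with probability at most $\exp(-\tau^2s/(400z))$.*

**Proof.** First let the profile be $\hat b$. For each $f:X^m\times X\to\{-1,1\}$ put

$$M_f=\sum_{t\le s_i}\Big[f(h_t,x_t)-\sum_xa(x|h_t)f(h_t,x)\Big].$$

Since $\|\cdot\|\le|\cdot|_1$, we have $s_iD_i\le\max_fM_f+\sum_t\delta_i(h_t)$. So if (5) holds for the sample and $D_i>\tau/2$, then $M_f>\tau s_i/4$ for some $f$.

The increments of $M_f$ are bounded by 2 and have conditional variance at most $4e(h_t)$. Hence for $0\le\lambda\le1/2$,

$$\mathbb E\exp\Big(\lambda M_f-4\lambda^2\sum_te(h_t)\Big)\le1.$$

Take $\lambda=\tau/(32z)$. Then the probability that (5) holds and $M_f>\tau s_i/4$ is at most $\exp(-\tau^2s_i/(256z))$. The number of functions $f$ does not depend on $s_i$, so for large $s_i$,

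$$\mathbb P(D_i>\tau/2)\le\exp(-\tau^2s_i/(300z)).$$

Now choose $\mathcal U$ so small that moving from $\hat b$ within it changes $D_i$ by at most $\tau/2$ on every sample, and multiplies each $a(x|h)$ by at most $\exp(\tau^2/(1200z))$. Since $\tau_i\ge\tau$ and $s_i\ge s$, the result follows. □

### 5.3. Wrong models

Foster and Young let a player who has rejected adopt a "wrong" model that upsets everyone. We need a version of their device that is uniform in $m$. This takes an argument, because an opponent with a long memory may track many different behaviors.

For a function $g$ on states, let $\langle g\rangle$ be its least stationary mean over all kernels with entries at least $\eta$. Say that memory $m$ has *margin* $\kappa>0$ if each player $i$ has a finite list of models with the following property. For any profiles $b$ and $\hat b$, with $\hat a$ the responses to $\hat b$, some model $\tilde b_i$ on the list satisfies

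$$\big\langle|A_i(\tilde b_i)-b_{ji}|_1\big\rangle\ge\kappa\quad(j\ne i),\qquad \big\langle|\tilde b_i-\hat a_{-i}|_1\big\rangle\ge\kappa. \tag{6}$$

The distances are taken state by state.

**Lemma 3.** (a) *Given $\sigma$ and $\rho$, there is a single $\kappa>0$ such that every sufficiently large $m$ has margin $\kappa$.*

(b) *Any $m$ for which no $A_i$ is constant has some positive margin.*

**Proof.** (a) Fix $i$. For a profile $\alpha$ of the opponents' mixed actions let

$$S_i(\alpha)=\sigma_i\log\sum_{x_i}\exp(u_i(x_i,\alpha)/\sigma_i).$$

Call a function on $X$ *separable* if it is a function of $x_i$ plus a function of $x_{-i}$. Fix $x^\circ\in X$. We can choose $\alpha^+$ and $\alpha^-$ so that

$$\psi(x)=u_i(x)+\rho\,[S_i(\alpha^+)-S_i(\alpha^-)]\,1\{x=x^\circ\}$$

is not separable. If $u_i$ is not separable, take $\alpha^+=\alpha^-$. If it is separable, it must still depend on $x_{-i}$, for otherwise $\mu_i=\max u_i$ and $F^*$ has no interior. Then $S_i$ is not constant, and the indicator of $x^\circ$ is not separable.

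Let $\Psi(\alpha)$ be the mixed action proportional to $\exp(\psi(x_i,\alpha)/\sigma_i)$. This map is continuous and nonconstant on a connected set. So there are $\alpha^0,\dots,\alpha^n$ and $\kappa'>0$ such that the $\alpha^l$ are pairwise at least $4\kappa'$ apart in $\ell^1$, and so are the $\Psi(\alpha^l)$.

At a given state $h$, require that $\Psi(\alpha^l)$ be at least $2\kappa'$ from $b_{ji}(\cdot|h)$ for each $j\neq i$, and that $\alpha^l$ be at least $2\kappa'$ from $\hat a_{-i}(\cdot|h)$. Each of these $n$ requirements excludes at most one index. Hence some index $l(h)$ meets them all.

Let the word $\omega$ consist of $\ell-1\ge1$ copies of one action profile followed by a different one. Two occurrences of $\omega$ cannot overlap. For $m>\ell$, let $\tilde b_i$ predict $\alpha^{l(h)}$ at states $h$ ending in $\omega$, predict $\alpha^+$ at states ending in $\omega x^\circ$, and predict $\alpha^-$ elsewhere.

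From a state ending in $\omega$, this model agrees for $\ell$ periods with the following forecast: $\alpha^{l(h)}$ now, $\alpha^+$ next period if $x^\circ$ is played now, and $\alpha^-$ in every other case. By (2), the current response to that forecast is $\Psi(\alpha^{l(h)})$. By (R3) we can fix $\ell$, independently of $m$, so that the response to $\tilde b_i$ is within $\kappa'$ of it. States ending in $\omega$ have total stationary probability at least $\eta^\ell$. Thus (6) holds with $\kappa=\kappa'\eta^\ell$. Take the smallest such $\kappa$ over the players.

(b) Choose $n+1$ models with distinct responses. The same exclusion argument gives a $\kappa'>0$ such that, for one of these models, each distance in (6) is at least $\kappa'$ at some state. Every state has stationary probability at least $\eta^m$. □

## 6. Proof of the main result

Given $b$, let $U(h)\in F$ be the vector of discounted payoffs that the responses generate from $h$. Call $(b,h)$ an *$\epsilon$-egalitarian equilibrium of depth $k$* if:

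- $U(h)$ is within $\epsilon$ of $E$; and
- the responses form an $\epsilon$-equilibrium of the repeated game from $h$, and from every state that any $k$ or fewer action profiles lead to from $h$.

"At least $1-\epsilon$ of the time" means on a set of periods of lower density at least $1-\epsilon$.

**Theorem 1.** *Let $F^*$ have nonempty interior, and let flexible players use logit responses and comparable distance tests. Fix $\theta$, $R$, $\epsilon>0$ and $k\ge1$. Suppose that $\sigma$ is small, $\rho$ is close to one (given $\sigma$), $\tau$ is small (given $\sigma,\rho$), $m$ is large (given $\sigma,\rho,\tau$), and $s$ is large (given all the other parameters). Then from any initial conditions, almost surely:*

(1) *The current models and state form an $\epsilon$-egalitarian equilibrium of depth $k$ at least $1-\epsilon$ of the time.*

(2) *Every limit point of the average realized payoff vector is within $\epsilon$ of $E$.*

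The players' actual strategies include their future changes of model, but this makes little difference. Models change only when tests end, and the timing of tests does not depend on play. For any fixed $H$, no test ends within the next $H$ periods except at a fraction $O(H/s)$ of dates. So statement (1) also holds for the actual continuation strategies, given the current models and the tests in progress.

The proof has three parts. Lemma 4 shows that the process spends nearly all its time at profiles that are accurate and about as quiet as any. Lemma 5 shows that an accurate profile can be very quiet only if its payoffs are near $E$. Lemmas 6 and 7 construct a profile that is this quiet.

### 6.1. Tests select quiet profiles

Put $K=10^5R^3|X|$.

**Lemma 4.** *Suppose that memory $m$ has margin $\kappa$, that $\tau\le\min\{z,\ \kappa/(4R|X|)\}$, and that a $(z,\tau)$-quiet profile $\hat b$ exists. Given $\epsilon>0$, if $s$ is large then almost surely, at least $1-\epsilon$ of the time, the current profile satisfies*

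$$\bar\delta_i(b)\le2R\tau\ \text{ for all }i,\qquad \bar e(b)\le Kz. \tag{7}$$

**Proof.** The dates $t_1<t_2<\cdots$ at which somebody rejects cut time into *spells*, in each of which $b$ is constant. Call a spell *bad* if (7) fails. Put

$$p=\exp\Big(-\frac{\tau^2s}{700z}\Big),\qquad \Lambda=\Big\lfloor\frac1{2n}\exp\Big(\frac{\tau^2s}{400z}\Big)\Big\rfloor.$$

**Claim 1.** *Given the past, the length of a bad spell has a geometric tail and mean at most $6Rs/p$.*

Apply Lemma 1 with $Kz$ in place of $z$. It gives a player who rejects with probability at least $p$ in any test run under the spell's profile. Within $Rs$ periods he finishes any test in progress. With probability at least $1/2$ he starts another within $Rs$ more. So the spell ends within any $3Rs$ periods with conditional probability at least $p/2$, which proves the claim.

**Claim 2.** *There is a $c>0$, independent of $s$, such that at any rejection date, before the new models are drawn, the conditional probability is at least $cs^{-n}$ that one of the next $n+1$ spells lasts at least $\Lambda$ periods.*

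Take $\mathcal U$ from Lemma 2. Shrink it so that on it each $a_{-i}$ is within $\kappa/4$ of $\hat a_{-i}$, in $\ell^1$, at every state. Let $i$ be a player who has just rejected, let $b$ be the profile held until now, and choose $\tilde b_i$ as in (6). Consider these events.

*Step 1.* Player $i$ draws a model so near $\tilde b_i$ that, at every state, the forecast and the response are within $\kappa/4$ of those of $\tilde b_i$. Any other player $j$ who has just rejected draws from $\mathcal U_j$.

*Step 2.* For $Rs$ periods nobody starts a test. Tests in progress finish, and any $j$ who rejects draws from $\mathcal U_j$.

*Step 3.* The players $j\ne i$ who have not yet rejected test one at a time, without gaps. Each rejects and draws from $\mathcal U_j$. No other tests start.

*Step 4.* Player $i$ tests at once, rejects, and draws from $\mathcal U_i$. No other tests start.

Taking marginals does not increase $\ell^1$ distance. So by (6), each tester $j$ in Steps 3 and 4 has mean error at least $\kappa/(2\sqrt{|X|})>2\tau_j$. By Lemma 1 he rejects with probability at least $1/2$.

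Each prescribed draw has probability bounded away from zero, by flexibility. The prescribed starts have probability at least $(Rs)^{-n}$. The absence of other starts has probability at least $(1-1/s)^{n(n+1)Rs}\ge4^{-n(n+1)R}$.

These steps use at most $n$ further rejection dates, and they end in $\mathcal U$ with no test in progress. At most $n\Lambda$ tests start in the next $\Lambda$ periods. By Lemma 2, the probability that none rejects is at least $1/2$. This proves the claim.

If rejections eventually stop, the last spell is almost surely not bad, by Claim 1, and we are done. Otherwise apply the strong law for martingale differences, first to the lengths of the bad spells and then to the events of Claim 2 in successive groups of $n+1$ spells. If $B_l$ is the time spent in bad spells up to $t_l$, then almost surely

$$\limsup_l\frac{B_l}{l}\le\frac{6Rs}{p},\qquad \liminf_l\frac{t_l}{l}\ge\frac{cs^{-n}\Lambda}{n+1}.$$

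At any date between $t_l$ and $t_{l+1}$, the fraction of time spent so far in bad spells is at most $B_{l+1}/t_l$. Its upper limit is therefore $O(s^{n+1}/(p\Lambda))$. This tends to zero as $s\to\infty$, because $1/400>1/700$. □

### 6.2. Quiet profiles are egalitarian

**Lemma 5.** *Given $\epsilon>0$, the following holds for every small enough $\xi>0$. Let $\sigma\le\xi$ and $1-\rho\le\xi$, and let $\tau$ be small given $\xi,\sigma,\rho,k$. For any $m$, suppose that*

$$\bar\delta_i(b)\le2R\tau\ \text{ for all }i,\qquad \bar e(b)\le\exp(-(c^*-3\xi)/T). \tag{8}$$

*Then $(b,h)$ is an $\epsilon$-egalitarian equilibrium of depth $k$ for all $h$ outside a set of stationary probability at most $2\xi$.*

**Proof.** Choose $H$ with $\rho^H\le\xi$, and put $H'=H+k$. Any word $\omega$ of length at most $H'$ follows any state with probability at least $\eta^{H'}$. By stationarity,

$$\sum_h\pi(h)\max_{|\omega|\le H'}\sum_i\delta_i(h\omega)\le(H'+1)\,\eta^{-H'}\,2nR\tau.$$

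Also $|a_{-i}-b_i|_1=|a-\nu_i|_1\le\sqrt{|X|}\,\delta_i$. So if $\tau$ is small, then outside a set of states $h$ of probability $\xi$, every forecast is within $\xi/H$ of the truth at all states within $H'$ steps of $h$.

By Markov's inequality, outside a further set of probability $\exp(-\xi/T)\le\exp(-1/\xi)\le\xi$ we have

$$e(h)\le\exp(-(c^*-4\xi)/T). \tag{9}$$

Fix $h$ outside both sets, and let $h'$ be within $k$ steps of it. Write $o(1)$ for terms that vanish with $\xi$ at a rate depending only on $G$ and $\theta$.

From $h'$, the payoffs of any strategy against $b_i$ and against $a_{-i}$ differ by at most $2\xi$. Let $W_i(h')$ be $i$'s best payoff against $a_{-i}$. By (R1),

$$U_i(h')-2\xi\le W_i(h')-2\xi\le V_i(h')\le U_i(h')+(2+\log|X|)\xi. \tag{10}$$

Thus the responses form an $o(1)$-equilibrium from $h'$.

Since $W_i\ge\mu_i$, the feasible vector $U(h')$ is at least $\mu-o(1)$. By compactness it is within $o(1)$ of $F^*$. Then (10) gives $V_i(h')\ge d_i-o(1)$. Applying this to the successors of $h$ gives $Q_i(h,x_i)\ge d_i-o(1)$ for every $x_i$.

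Take an action $x_i$ that differs from $i$'s part of the most likely profile at $h$. Its probability is at most $e(h)$, so (2) and (9) give

$$V_i(h)-Q_i(h,x_i)\ge\theta_i(c^*-4\xi).$$

With (10), this yields $U_i(h)\ge d_i+\theta_ic^*-o(1)$ for all $i$. By compactness, $U(h)$ is within $o(1)$ of $E$. □

### 6.3. Construction of a quiet profile

We first allow unbounded memory. The construction adapts to logit responses the promised-value methods of Abreu et al. (1990), Fudenberg and Maskin (1991), and Fudenberg et al. (1994).

**Lemma 6.** *Let $0<\xi<c^*/4$ and $q=|X|\exp(-(c^*-2\xi)/T)$. If $\sigma$ is small and $\rho$ is close to one given $\sigma$, there is a strategy profile $a^*$ in which each strategy is the logit response to the others. Moreover, some histories can be labeled "calm" so that:*

(i) *at each calm history a designated action profile has probability at least $1-q$;*

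(ii) *every period that is not calm comes at most $L$ periods after a calm period in which the designated profile was not played, where $L=O(1/(1-\rho))$.*

**Proof.** Choose $v^0,v^1,\dots,v^n$ in the interior of $F^*$ with

$$v^0_i-v^i_i\ge\theta_i(c^*-\xi)\quad\text{for all }i.$$

Let $C$ be their convex hull. Choose $r>0$ so that $r\le\theta_i\xi/2$ for all $i$ and the closed $4r$-neighborhood of $C$ lies in $F^*$. Assume $\sigma\log|X|\le r$.

To each history we shall attach a promise $w\in F^*$ and a completely mixed profile $\alpha$. Writing $w(x)$ for the promise after $x$ is played, we shall arrange that for all $i$ and $x_i$,

$$\sum_{x_{-i}}\alpha_{-i}(x_{-i})\,[(1-\rho)u_i(x)+\rho w_i(x)]=w_i+T_i\log\alpha_i(x_i). \tag{11}$$

The promises are then the bounded solution of (2), so each strategy is the logit response to the others.

**Claim 3.** *There is an $M\ge\sqrt n$, independent of $\rho$, with the following property. For each unit vector $\lambda$ there are a completely mixed $\alpha$ and vectors $y(x)\in\mathbb R^n$ of norm at most $M$ such that*

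$$\sum_{x_{-i}}\alpha_{-i}(x_{-i})\,y_i(x)=g_i(x_i):=u_i(x_i,\alpha_{-i})-\sigma_i\log\alpha_i(x_i)\quad\text{for all }i,x_i, \tag{12}$$

$$\lambda\cdot y(x)>\max_{v\in C}\lambda\cdot v+2r\quad\text{for all }x. \tag{13}$$

Condition (13) is open in $\lambda$. By compactness it suffices to treat each $\lambda$ separately, without the bound $M$.

Suppose $\lambda$ has at least two nonzero coordinates. For each $j$ choose $\iota(j)\ne j$ with $\lambda_{\iota(j)}\ne0$. Let $\bar g_j$ be the mean of $g_j$ under $\alpha_j$, and set

$$y_i(x)=g_i(x_i)-\sum_{j:\,\iota(j)=i}\frac{\lambda_j}{\lambda_i}\,\big(g_j(x_j)-\bar g_j\big).$$

Then (12) holds, and $\lambda\cdot y(x)=\lambda\cdot\bar g$ for all $x$. As $\alpha$ approaches a pure maximizer of $\lambda\cdot u$, this tends to $\max_F\lambda\cdot v\ge\max_C\lambda\cdot v+4r$. So (13) can be met.

Suppose instead that only $\lambda_i$ is nonzero. Put $y_j(x)=g_j(x_j)$ for all $j$, and let $\alpha_i$ be the one-shot logit response to $\alpha_{-i}$. Then $g_i$ is the constant $S_i(\alpha_{-i})$, which exceeds $i$'s best-reply payoff by between $0$ and $r$. If $\lambda_i=1$, take $\alpha_{-i}$ near the opponents' part of $i$'s favorite profile. If $\lambda_i=-1$, take it near a minmax profile, so that $S_i(\alpha_{-i})<\mu_i+2r\le\min_Cv_i-2r$. In both cases (13) holds, and the claim is proved.

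**Claim 4.** *Let $\beta=(1-\rho)/\rho\le r^2/(4M^2)$. Let $w=v+t\lambda$, with $v\in C$, $\|\lambda\|=1$ and $0\le t\le r$. If $\|y\|\le M$ and $\lambda\cdot y\ge\lambda\cdot v+2r$, then $w+\beta(w-y)$ is within $r(1-\beta/2)$ of $v$.*

Indeed $\lambda\cdot(w-y)\le-r$ and $\|w-y\|\le2M$. The squared distance is therefore at most

$$t^2-2\beta rt+4\beta^2M^2\le r^2(1-2\beta)+\beta r^2\le r^2(1-\beta/2)^2.$$

We now define the strategies. Play begins in a calm period with promise $v^0$.

*Punishment of $j$.* This phase lasts $L=\lceil2\sqrt n/(\beta r)\rceil$ periods and starts with promise $v^j$. A reference point $v$ moves from $v^j$ to $v^0$ in $L$ equal steps, each of length at most $\beta r/2$. In each period write $w=v+t\lambda$ with $t\ge0$, take $\alpha$ and $y$ from Claim 3, and set

$$w(x)=w+\beta\,(w-y(x)).$$

Then $w=(1-\rho)y(x)+\rho w(x)$, so (12) gives (11). By Claim 4 the promise stays within $r$ of the reference point, whatever is played. The phase is followed by a calm period with a promise within $r$ of $v^0$.

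*Calm periods.* Write $w=v^0+t\lambda$ with $0\le t\le r$, and designate a profile $x^*$ that maximizes $\lambda\cdot u$. If $x\ne x^*$ is played, start the punishment of the lowest-numbered deviator. If $x^*$ is played, the next period is calm, with a promise $w(x^*)$ still to be chosen.

For $x_i\neq x_i^*$, the left side of (11) does not involve $w(x^*)$. Call it $Q_i(x_i;\alpha)$. If every undesignated action has probability at most $q/|X|$, then for $\rho$ close to one,

$$w_i-Q_i(x_i;\alpha)\ge(v^0_i-r)-(1-\rho+v^i_i+q)\ge\theta_i(c^*-2\xi).$$

Hence the map that replaces each undesignated probability by $\exp((Q_i(x_i;\alpha)-w_i)/T_i)$ sends the box with sides $[0,q/|X|]$ into itself. By Brouwer's theorem it has a fixed point $\alpha$. This satisfies (i), and it satisfies (11) for all undesignated actions.

The equation (11) for $x_i^*$ now determines $w_i(x^*)$, and gives

$$w(x^*)=w+\beta\,(w-u(x^*))+O(q).$$

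Since $q/\beta\to0$ as $\rho\to1$, Claim 4 with $y=u(x^*)$ puts this promise within $r$ of $v^0$. The construction can therefore continue, and (ii) holds by design. □

It remains to fit $a^*$ into a finite memory. We restart it at dates that can be read from the recent history. The restarts must be far apart, and it must be very improbable that they are often overdue. Krieger's (1982) marker construction, which we recall in the proof, achieves both.

**Lemma 7.** *In the setting of Lemma 6 put $z=10Lq$. If $\tau$ is small and $m$ is large given $\tau$, then a $(z,\tau)$-quiet profile exists.*

**Proof.** Assume $\tau\le q$ and $\tau<\eta z/100$. By (R3), choose $H$ so that the current law of play is within $\tau/8$ of $a^*$ in $\ell^1$ whenever all forecasts agree with $a^*$ for the next $H$ periods. Let $N\ge128H/\tau$ be large.

*Markers.* Call a word of length $2N+1$ *periodic* if it has a period smaller than $N$. List the other words of that length. Given a two-sided sequence of action profiles, go through the list. Mark the center of each occurrence of the current word, unless a position at distance less than $N$ was marked at an earlier stage.

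Occurrences of one nonperiodic word are at least $N$ apart, so all marks are at least $N$ apart. If no mark lies at distance less than $N$ from a position, the word centered there is periodic. Whether a position is marked depends only on the entries within some finite distance $J$ of it.

*The models.* Call $t$ a *restart* if $t-J-H-1$ is marked. If $m\ge3N+2J+H+1$, the state at date $t$ determines all restarts in $[t-3N,\,t+H]$. Let $\hat b_i$ predict that the opponents follow $a^*$, applied to the history since the last restart in $[t-3N,t]$. If there is no such restart, let it predict uniform play.

Call $t$ *regular* if there is a restart in $[t-2N,t]$ and none in $(t,t+H]$. At a regular date all forecasts agree with the same continuation of $a^*$ for $H$ periods. Hence $\delta_i(h_t)\le\tau/8$. If the date is also calm, the designated profile is missed with probability at most $2q$.

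*Irregular dates are rare.* Consider a sample of $s$ periods, with $s$ large. At most $H(s/N+2)\le\tau s/64$ dates have a restart in $(t,t+H]$. The first $m$ dates account for at most another $\tau s/64$. Each remaining irregular date $t$ has a periodic word ending at $t-J-H-1$. Let $Y$ be the number of dates after the first $m$ with this last property.

Given everything before it, a block of length $2N+1$ is periodic with probability at most $N(1-\eta)^N$. Split the dates into residue classes modulo $2N+1$, so that the blocks within each class are disjoint. Hölder's inequality across the classes gives, for large $N$,

$$\mathbb E\exp(\eta Y/3)\le\Big(1+N\exp\big(-\eta N+(2N+1)\eta/3\big)\Big)^{s/N+1}\le2^{s/N+1}.$$

Thus, for $N$ and then $s$ large, $Y\le\tau s/32$ except with probability $\exp(-\eta\tau s/100)$. In that case at most $\tau s/16$ dates are irregular. Since $\delta_i\le2$, the second part of (5) follows.

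*The noise is small.* By Chernoff's bound, there are at most $4qs$ misses at regular calm dates, except with probability $\exp(-2qs/3)$. By Lemma 6(ii), a regular date that is not calm lies within $L$ periods after such a miss, an irregular date, or the start of the sample. The irregular dates number at most $qs$. Hence for large $s$,

$$\sum_te(h_t)\le qs+2qs+L(4qs+qs+1)\le zs.$$

By the choice of $\tau$, the two exceptional probabilities sum to less than $\exp(-\tau^2s/z)$ for large $s$. □

**Proof of Theorem 1.** Choose $\xi<\min\{c^*/4,\ \epsilon/6\}$ small enough for Lemma 5. Take $\sigma\le\xi$ and $\rho\ge1-\xi$ as in Lemma 6. As $\rho\to1$, $L$ grows like $1/(1-\rho)$, while $\exp(\xi/T)$ grows exponentially in $1/(1-\rho)$. So we may also assume

$$Kz=10KLq\le\exp(-(c^*-3\xi)/T).$$

Then (7) implies (8).

Take $\kappa$ from Lemma 3(a). Choose $\tau$ small enough for Lemmas 4, 5 and 7. None of these requirements involves $m$. Then choose $m$ large enough for Lemmas 3(a) and 7. By Lemma 4, if $s$ is large then (8) holds at least $1-\epsilon/3$ of the time.

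For each $b$, let $g_b(h)$ be the indicator that $(b,h)$ is not an $\epsilon$-egalitarian equilibrium of depth $k$. By Lemma 5, its stationary mean $\bar g_b$ is at most $\epsilon/3$ whenever (8) holds.

Apply (4) within each spell. In $t$ periods the profile changes at most $n(t/s+1)$ times, and the martingale terms are almost surely $o(t)$. So the time averages of $g_{b^t}(h_t)$ and $\bar g_{b^t}$ differ asymptotically by at most $2nC_0/s$. This is below $\epsilon/3$ for large $s$, which proves statement (1).

For each $b$, the stage payoff vector and $U$ have the same stationary mean. By the argument just given, their time averages differ asymptotically by $O(1/s)$. Since $E$ is convex and payoffs are bounded, statement (2) follows from statement (1) applied with a smaller $\epsilon$. □

## 7. Short memories

In Theorem 1 the memory is chosen after the tolerance. When trigger strategies support the solution, any positive memory will do, and it can be fixed before the tolerance, as in Foster and Young's theorems.

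**Theorem 2.** *In the setting of Theorem 1, suppose that $G$ has a strict Nash equilibrium $x^d$ with $u(x^d)=d$, and an action profile $x^e$ with $u(x^e)\in E$. Fix $\epsilon>0$ and any $m\ge1$. Let $\rho$ be close to one, $\sigma$ small, $\tau$ small and $s$ large, each given the preceding. Then both conclusions of Theorem 1 hold with $k=m$. In particular, at least $1-\epsilon$ of the time the responses form an $\epsilon$-equilibrium after every history.*

**Proof.** Choose $\xi$ as before, and choose $\rho$ so that $2(1-\rho)\sum_i1/\theta_i\le\xi$. Call a state *on* if its last entry is $x^e$, and *off* otherwise. The trigger profile plays $x^e$ when on and $x^d$ when off.

A deviation when on loses at least $\theta_ic^*-(1-\rho)\ge\theta_i(c^*-\xi/2)$. Since $u(x^e)\gg d$ and $x^d$ is an equilibrium, the two profiles differ in at least two coordinates. So a deviation when off leaves the state off, and loses an amount in $(0,1-\rho]$.

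Consider strategies that depend only on whether the state is on. Logit responses preserve this class. The values $Q_i$ are jointly continuous in the model and in $\sigma$, down to $\sigma=0$. Hence the trigger profile has a closed convex neighborhood in this class on which, for small $\sigma$:

- the losses from deviating when on are at least $\theta_i(c^*-\xi)$;
- the losses when off lie between a positive constant and $2(1-\rho)$.

For small $\sigma$ the responses therefore map the neighborhood into itself. Take a fixed point, and let $\hat b$ consist of the correct models of it, so that every $\delta_i$ vanishes.

Play passes from on to off with probability at most $|X|\exp(-(c^*-\xi)/T)$. It returns with probability at least $|X|^{-1}\exp(-\xi/T)$. Thus $\bar e(\hat b)\le z/2$, where

$$z=4|X|^2\exp(-(c^*-2\xi)/T).$$

By Section 5.1, (5) fails with probability exponentially small in $s$, at a rate independent of $\tau$. So $\hat b$ is $(z,\tau)$-quiet for small $\tau$. Also $Kz\le\exp(-(c^*-3\xi)/T)$ for small $\sigma$.

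The response to a memoryless model gives every action probability at least $|X|^{-1}\exp(-\xi/T)$. For small $\sigma$ the response to $\hat b_i$ does not. So no $A_i$ is constant, and Lemma 3(b) supplies a margin. Lemmas 4 and 5 now finish the proof as in Theorem 1. □

## 8. Scope of the results

The theorems concern logit responses and the distance test, and we make no claim for every test that Foster and Young allow. The selection arises because a fixed tolerance is breached more easily by noisy data. A test that rescales its tolerance by the predicted variance need not have this effect.

The order of the limits also matters to the proof. Outside the class covered by Theorem 2, we obtain approximate equilibrium to any prescribed depth, but not after every history. We do not know whether, in general, the memory can be fixed before the tolerance. We have not treated unequal discount factors, or games in which $F^*$ has empty interior. The waiting times allowed by the proof are extremely long.

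Finally, an egalitarian solution requires a comparison of utilities across persons, although no player here knows any payoffs but his own. The noise levels supply the comparison. Rescaling $u_i$ and $\sigma_i$ together changes neither behavior nor the selected outcome, so each player's gain is in effect measured by how finely he discriminates among his own payoffs.
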